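# Decomposing Excess Risk Dynamics in Deep Linear Networks via an Intrinsic Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to study generalization is to compare training on noisy labels with two auxiliary runs, one on the clean labels and one on the noise alone. Teng, Ma and Yuan (2022) proved that the auxiliary runs control the noisy run in linear regression and in a model whose coordinates train separately. Neither proof applies when signal and noise pass through shared weights. This paper gives the corresponding result for deep linear networks with scalar output, at any depth, on any dataset, and at any scale of an orthogonal initialization with zero output. At equal training times the decomposition is false. It becomes true when each run is timed by an *intrinsic clock* computed from its own weight norms. On this clock, the noisy run is the sum of the two auxiliary runs up to an interaction term whose coefficient is polynomial in the depth and free of the dimension, the condition number and the time. The interaction term cannot be dropped. The same argument shows that these non-convex networks have the algorithmic stability of a convex problem.

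## 1 Introduction

Explaining generalization requires knowing how much label noise a model has fitted by the time it has learned the signal. In linear regression the two effects separate exactly, because the gradient iterates are linear in the labels. Teng et al. (2022) proposed the same separation for non-linear models. They consider *standard training* on noisy labels, *bias training* on clean labels, and *variance training* on pure noise. Their Dynamics Decomposition Condition (DDC) bounds the error of the first run by the errors of the other two. They prove it for linear regression and for diagonal matrix recovery, and support it for neural networks by experiments.

In linear regression the proof is superposition. In diagonal matrix recovery each coordinate solves its own scalar equation in closed form. Both tools are lost once several input directions share a trainable weight, and two new effects appear. Firstly, learning the signal enlarges the shared weights, so the network fits noise faster than it would without the signal. Secondly, fitting noise also enlarges these weights, which distorts a signal that has already been learned.

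We study deep linear networks, where both effects are present and a general covariance leaves no known closed form. A change of clock removes the first effect. The second remains, but it is bounded by the Euclidean norm of the variance run. With $H$ the empirical covariance and $L$ the depth, the three predictors at intrinsic time $\tau$ satisfy

$$\|\theta_\tau-\theta^b_\tau-\theta^v_\tau\|_{I+\tau H}\le \mathrm{poly}(L)\,\|\theta^v_\tau\|.$$

Our contributions are the following.

- We show that DDC fails at equal training times for every depth $L\ge2$ (Theorem 1).
- We prove the inequality above for every dataset and every $\tau$ (Theorem 2). It gives DDC on the intrinsic clock with no additive slack. Its proof also gives algorithmic stability of order $\tau/n$ (Theorem 3).
- We derive a two-sided excess risk decomposition that pays no condition number (Theorem 4). We also show that its extra term, and some growth with depth, are necessary (Proposition 3).

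### 1.1 Related Work

**Deep Linear Networks.** Exact trajectories and generalization curves are known for whitened inputs or decoupled modes (Saxe et al., 2014; Lampinen and Ganguli, 2019; Kunin et al., 2024). For general covariance, Chatterji et al. (2022) and Chatterji and Long (2023) bound the risk at convergence. Our bounds cover the whole trajectory for general covariance. We use the conservation laws and end-to-end dynamics of Arora et al. (2018). We also use the observation of Azulay et al. (2021) that such dynamics can become a mirror flow after a time change. That time change is our auxiliary variable $m$, and it differs from the intrinsic clock.

**Stability.** The stability of gradient methods grows linearly with time on convex problems, while the general non-convex argument grows exponentially (Hardt et al., 2016). For shallow networks, Richards and Kuzborskij (2021) recover linear growth when the width makes the loss nearly convex over the training horizon. Theorem 3 needs no such condition and allows the network to start arbitrarily close to a saddle.

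**Early Stopping.** Gradient methods for linear regression are spectral filters that do not depend on the labels (Yao et al., 2007; Ali et al., 2019; Cheng, 2026). Mirror descent has risk bounds relative to a fixed comparator (Vaškevičius et al., 2020; Paik et al., 2025), but these do not compare runs on different labels. Our filter depends on the labels, as that of conjugate gradients does (Hucker and Reiß, 2024), and our main task is to bound this dependence. We know of no earlier all-time decomposition of this kind for networks with shared weights outside the lazy regime.

## 2 Preliminary

Throughout, $C$ denotes a universal constant that may change between lines, and $\|u\|_M^2=u^\top Mu$.

**Data.** Let $X\in\mathbb R^{n\times d}$ and $Y=X\theta^*+\varepsilon$. We assume no relation between $n$ and $d$. Put

$$H=\tfrac1nX^\top X,\qquad z^b=H\theta^*,\qquad z^v=\tfrac1nX^\top\varepsilon,\qquad z=z^b+z^v.$$

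A subscript $j$ denotes a coordinate in an eigenbasis of $H$, with eigenvalue $\lambda_j$.

**Network.** The predictor is $x\mapsto\theta^\top x$, where $\theta^\top=W_L\cdots W_1$ and $L\ge2$. All layers follow gradient flow on $\frac1{2n}\|X\theta-Y\|^2$. For a scale $\alpha>0$, we allow either of two initializations.

- **(I)** $W_L=0$, and every other layer is $\alpha$ times a $d\times d$ orthogonal matrix.
- **(II)** $W_1=0$, and every other layer is $\alpha$ times a matrix with orthonormal rows.

Large $\alpha$ is the lazy regime, and small $\alpha$ is the feature learning regime. Let $\rho$ be the Frobenius norm of the layer that starts at zero.

**VER and BER.** Following Teng et al. (2022), we make three runs from the same initialization.

- *Standard training* uses the labels $Y$ and gives $\theta$.
- *Bias training* uses the labels $X\theta^*$ and gives $\theta^b$.
- *Variance training* uses the labels $\varepsilon$ and gives $\theta^v$.

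For a test second-moment matrix $\Sigma$, the excess risk and its bias and variance versions are

$$\mathrm{ER}=\|\theta-\theta^*\|_\Sigma^2,\qquad \mathrm{BER}=\|\theta^b-\theta^*\|_\Sigma^2,\qquad \mathrm{VER}=\|\theta^v\|_\Sigma^2 .$$

DDC with constants $(a,C_1,C_2)$ at time $t$ is the inequality

$$\|\theta-\theta^*\|\le a\big(\|\theta^b-\theta^*\|+\|\theta^v\|\big)+\frac{C_1}{\sqrt t}+\frac{C_2}{\sqrt n}.\tag{1}$$

**Definition 1 (Intrinsic Clock).** Let $A(\rho)=(\alpha^2+\rho^2)^{(L-1)/2}$. The intrinsic time of a run at wall time $t$ is

$$\tau(t)=\int_0^tA(\rho(t'))^2\,dt'.$$

Here $A$ is the product of the spectral norms of the other $L-1$ layers, as Appendix A shows. Using this clock is therefore the same as dividing the learning rate by the square of that product. Each run keeps its own clock. A subscript $\tau$ or $s$ denotes intrinsic time, and primes on trajectories denote derivatives in it. We write

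$$h=\frac1A,\qquad \gamma=\frac{d\log A}{d\log\rho}=\frac{(L-1)\rho^2}{\alpha^2+\rho^2}\le L-1.$$

**Techniques.** The first tool is a consequence of the usual conservation laws. We verify it in Appendix A.

**Proposition 1 (Reduced Dynamics).** *Under (I) or (II), $\theta=A(\rho)w$, where $\|w\|=\rho$ and*

$$w'=h\,(z-H\theta)=hz-Hw,\qquad w_0=0.\tag{2}$$

*The Jacobian of $w\mapsto\theta$ is $AN$, where $N=I+\gamma P$ and $P=ww^\top/\rho^2$.*

The vector field in (2) is smooth in $(w,H,z)$ and $h$ is bounded, so (2) has a global solution for any $H\succeq0$ and any $z$. The solution is $w_\tau=q_\tau(H)z$, where

$$q_\tau(\lambda)=\int_0^\tau e^{-\lambda(\tau-s)}h_s\,ds.$$

We put $m_\tau=q_\tau(0)$ and $T=Am$. For comparison, gradient flow for linear regression returns $\psi_\tau(H)z$, where $\psi_\tau(\lambda)=\int_0^\tau e^{-\lambda s}ds$. This filter satisfies

$$\frac{\tau}{1+\lambda\tau}\le\psi_\tau(\lambda)\le\min\Big\{\tau,\frac1\lambda\Big\}\le\frac{2\tau}{1+\lambda\tau}.\tag{3}$$

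The second tool is used only in Section 4.1.

**Proposition 2 (Rudi et al., 2015, Lemma 5).** *Let the rows of $X$ be i.i.d. with $\|x\|\le1$ and $\Sigma=\mathbb E\,xx^\top$, and let $\delta\in(0,1)$. If $0<\tau\le n/(9\log(n/\delta))$, then $\Sigma\preceq4(H+I/\tau)$ with probability at least $1-\delta$.*

The cited lemma covers $1/\tau\le\|\Sigma\|$. The other case is immediate.

## 3 Warm-up: Failure under the Wall Clock

We first compare the three runs at the same wall time, as (1) prescribes.

**Settings.** Fix $L\ge2$ and a dataset with $H\succ0$ and $0<\|z^v\|<\min\{\|z\|,\|z^b\|\}$. The last condition says that the noise has a smaller initial gradient than the signal. Let $t_\alpha=\int_0^1d\rho/A(\rho)$, which tends to infinity as $\alpha\to0$.

**Theorem 1 (Wall Clock).** *Fix $c$ with $1/\min\{\|z\|,\|z^b\|\}<c<1/\|z^v\|$. At wall time $ct_\alpha$, as $\alpha\to0$,*

$$\theta^b\to\theta^*,\qquad \theta^v\to0,\qquad \theta\to\theta^*+H^{-1}z^v .$$

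Both auxiliary runs become perfect, while standard training has the full error of least squares.

*Comparison with DDC.* Take $H=I$, $\|z^b\|=1$, $\|z^v\|=1/3$ and $z^b\perp z^v$. These are the typical values for $\mathcal N(0,\sigma^2)$ noise in high dimension when $\sigma^2d/n=1/9$. Up to rotation, the three trajectories then do not depend on $n$. Given $a$ and $C_1$, choose $\alpha$ small and then let $n$ grow. Inequality (1) fails, even if $C_2$ is allowed to depend on $\alpha$.

**Proof Sketch.** Appendix B has the details. By a saddle escape calculation of the kind in Saxe et al. (2014), a run stays near zero until a wall time of about $t_\alpha/\|z\|$. It then converges in a time that is bounded as $\alpha\to0$. The convergence follows from the next lemma, which we use throughout.

**Lemma 1 (Filter).** *Let $H\succeq0$ and $z\neq0$. For all $\tau>0$ and $\lambda\ge0$:*

- **(a)** *$\rho'>0$. Hence $A$, $\gamma$ and $\|\theta\|$ increase.*
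- **(b)** *$q_\tau(\lambda)/m_\tau$ and $\rho_\tau/m_\tau$ are nonincreasing in $\tau$. Also $q_\tau\le m_\tau\psi_\tau/\tau$ and $\tau\le T\le(1+\gamma)\tau$.*
- **(c)** *$\psi_\tau(\lambda)\le Aq_\tau(\lambda)\le(1+\gamma)\psi_\tau(\lambda)$.*
- **(d)** *$\rho'\le\rho/T$ and $\|w'\|\le\sqrt{2L}\,\rho/\tau$.*
- **(e)** *If $z=Hb$, then $\|\theta_\tau-b\|_H^2\le b^\top He^{-\tau H}b$.*

After the escape, the intrinsic clock runs at a speed bounded below, and (e) gives the limit. ∎

## 4 Decomposition under the Intrinsic Clock

By Lemma 1(c), every run applies a filter within a factor $L$ of the linear one. This alone does not compare two runs, because a change of the filter multiplies the whole signal, which may be far larger than the noise. The main theorem bounds this product by the size of the noise.

**Theorem 2 (Decomposition Theorem).** *There is a universal constant $C_0$ such that the following holds with $a_L=C_0L^6$. For every $X,\theta^*,\varepsilon$, every $\alpha>0$ and every $\tau>0$,*

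$$\|\theta_\tau-\theta^b_\tau-\theta^v_\tau\|_{I+\tau H}\le a_L\,\mu_\tau\min\{\|\theta^b_\tau\|,\|\theta^v_\tau\|\},$$

*where $\mu_\tau=\min\{1,(\|\theta^b_\tau\|+\|\theta^v_\tau\|)^2/\alpha^{2L}\}$. In particular, DDC holds on the intrinsic clock with constants $(1+a_L,0,0)$.*

The factor $\mu_\tau$ recovers exact superposition in the lazy limit $\alpha\to\infty$. The bound does not deteriorate as $\alpha\to0$. In contrast, the additive slack in the diagonal model of Teng et al. (2022) grows like $\log(1/\alpha)$.

The same proof allows us to perturb the inputs.

**Theorem 3 (Stability).** *Let $S$ and $\tilde S$ be datasets that differ in one example, with all $\|x\|\le1$ and $|y|\le V$. Let $B$ bound $\|\theta_\tau\|$ on every mixture of their empirical distributions. Then*

$$\|\theta_\tau(S)-\theta_\tau(\tilde S)\|\le(1+a_L)\,\frac{2\tau(V+B)}{n}.$$

*One may always take $B=LV\sqrt\tau$.*

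*Comparison with stability-based bounds.* Up to the depth factor, this is the estimate for linear regression that Teng et al. (2022) use to bound VER. On the wall clock, the proof of Theorem 1 shows that two datasets with different values of $\|z\|$ leave the saddle at different times. Their predictors are then far apart, however large $n$ is.

**Proposition 3 (Necessity).** *Fix $L\ge2$.*

- **(a)** *Theorem 2 is false with any constant $a_L<L-1$.*
- **(b)** *For every large $\Lambda$ there are a dataset and an intrinsic time $\tau$ such that, with $\alpha=1$ and $\Sigma=H$,*
$$\mathrm{ER}\ge c_L/\Lambda,\qquad \mathrm{BER}+\mathrm{VER}\le C_L\Lambda e^{-\Lambda}.$$
*Here $c_L,C_L>0$ depend only on $L$.*

*Comparison with preconditioned DDC.* Passing from (1) to excess risk costs a condition number. Teng et al. (2022) suggest avoiding this by stating DDC in the norm $\|\cdot\|_\Sigma$. Part (b) shows that, without an additional term, this version fails for deep networks even on the intrinsic clock. Theorem 2 shows that the norm $\|\cdot\|_{H+I/\tau}$ works.

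**Proof Sketch.** Appendix C proves the two theorems, and Appendix E proves Proposition 3. Join two datasets by a path $(H^p,z^p)$ that is affine in $p\in[0,1]$, with $H^p\succeq0$. Write $\partial$ for the derivative in $p$ at fixed intrinsic time. Fix $p$ and drop it from the notation.

The perturbation acts through the forcing $\zeta_s=\partial z-(\partial H)\theta_s$. Split it in any way as $\zeta_s=\zeta^0+\zeta^1_s$ with $\zeta^0$ constant. Define the linear response $\ell$ and its size $R$ by

$$\ell'=\zeta-H\ell,\quad \ell_0=0,\qquad R_\tau=\|\psi_\tau(H)\zeta^0\|+\tau\sup_{s\le\tau}\|\zeta^1_s\|.$$

Then $R_\tau$ is nondecreasing and $\|\ell_\tau\|\le R_\tau$.

**Lemma 2 (Response).** $\ \|\partial\theta_\tau-\ell_\tau\|_{I+\tau H}\le C\gamma_\tau L^5R_\tau$.

A direct Grönwall argument loses a factor at every dyadic time scale. We instead follow one scalar, the *lag*

$$D_\tau=-A\,\partial m_\tau .$$

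It is the shift of intrinsic time that keeps $m$ fixed. The lag solves a memory equation with a nonnegative kernel, and therefore obeys a maximum principle.

**Lemma 3 (Lag).** *If $z\ne0$, then $\sup_{s\le\tau}|D_s|\le9\gamma_\tau LR_\tau\,m_\tau/\rho_\tau$.*

This controls the accumulated effect of all earlier times. The remaining work takes place on $[\tau/4,\tau]$ and uses a standard type of parabolic energy estimate.

**Lemma 4 (Interior Estimate).** *Let $c\in\{\frac14,\frac12\}$ and $K\ge1$. On $[c\tau,\tau]$, let $N_s\succeq I$ be continuously differentiable with $\|(N^{-1})'\|\le K/s$, and let $Z'=-NHZ+f$. Then*

$$\|Z_\tau\|^2_{N^{-1}}+\tau\|Z_\tau\|_H^2+\tau\int_{(c+1/4)\tau}^\tau\|HZ\|_N^2\,ds\le\frac C\tau\int_{c\tau}^\tau\big(K\|Z\|^2+\tau^2\|f\|^2\big)ds .$$

Lemma 3 and two applications of Lemma 4 give Lemma 2. Integrating over $p$ gives both theorems. ∎

### 4.1 Excess Risk under Random Design

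**Settings.** The examples are i.i.d. with $\|x\|\le1$, $\mathbb E[\varepsilon_i|x_i]=0$ and $\mathbb E[\varepsilon_i^2|x_i]\le\sigma^2$. Let $\Sigma=\mathbb E\,xx^\top$, which may be singular. Let $\mathbb E_\varepsilon$ denote expectation given $X$. The effective dimension is $d_\tau=\sum_j\min\{1,\lambda_j\tau\}$, which is at most $\tau$.

**Theorem 4 (Excess Risk).** *Let $0<\tau\le n/(9\log(n/\delta))$. With probability at least $1-\delta$ over $X$, the following hold at intrinsic time $\tau$.*

- **(a)** *For every noise vector,*
$$\sqrt{\mathrm{ER}}\le\sqrt{\mathrm{BER}}+\sqrt{\mathrm{VER}}+2a_L\|\theta^v_\tau\|/\sqrt\tau .$$
- **(b)** *If the noise is symmetric given $X$, then*
$$\Big|\sqrt{\mathbb E_\varepsilon\mathrm{ER}}-\sqrt{\mathrm{BER}+\mathbb E_\varepsilon\mathrm{VER}}\Big|^2\le4a_L^2L^2\,\frac{\sigma^2}n\sum_{j:\lambda_j>0}\min\Big\{\lambda_j\tau,\frac1{\lambda_j\tau}\Big\}.$$
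- **(c)** *Let $\mathrm{ER}^{\rm lin}=\|\psi_\tau(H)z-\theta^*\|_\Sigma^2$ be the excess risk of linear regression at time $\tau$. Then*
$$\mathbb E_\varepsilon\mathrm{ER}\le2\,\mathbb E_\varepsilon\mathrm{ER}^{\rm lin}+CL^2\Big(\tau\|He^{-\tau H/2}\theta^*\|^2+\frac{\sigma^2d_\tau}n\Big)\le CL^2\Big(\frac{\|\theta^*\|^2}\tau+\frac{\sigma^2d_\tau}n\Big).$$

*Comparison with the linear regime.* Part (b) replaces the bias-variance identity of linear regression. Directions with $\lambda_j\tau\approx1$ contribute most to its error term. Part (c) extends the trade-off $\|\theta^*\|^2/\tau+\tau/n$ of Teng et al. (2022, Theorem 1) to every depth and every initialization scale. It has $d_\tau$ in place of $\tau$ and no $n^{-1/2}$ remainder.

**Proof Sketch.** Parts (a) and (b) combine Theorem 2 with Proposition 2. Part (c) combines Proposition 2 with Lemma 1. See Appendix D. ∎

**Remark:** Our results concern gradient flow, scalar output, and the initializations (I) and (II). They do not cover Gaussian initialization, vector outputs or non-linear activations. The best constant in Theorem 2 lies between $L-1$ and $C_0L^6$, and we have not determined its order.

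---

# Supplementary Materials

Appendix A verifies the reduced dynamics. Appendices B, C and D prove the results on the wall clock, the intrinsic clock and random design. Appendix E gives the two necessity examples. We write $g=z-H\theta$, and a dot denotes a derivative in wall time.

## A Proof of Proposition 1

Gradient flow reads $\dot W_l=(W_L\cdots W_{l+1})^\top g^\top(W_{l-1}\cdots W_1)^\top$. The map $w\mapsto A(\|w\|)w$ is a diffeomorphism with Jacobian $AN$. Since $d\tau=A^2dt$, it suffices to show that $\theta=Aw$ and $\dot w=Ag$.

**Initialization (I).** The matrices $W_lW_l^\top-W_{l+1}^\top W_{l+1}$ are conserved. They equal $0$ for $l\le L-2$ and $\alpha^2I$ for $l=L-1$. Let $S=(W_1^\top W_1)^{1/2}$. Successive polar decompositions give $W_l=O_lSO_{l-1}^\top$ for $l<L$, with each $O_l$ orthogonal and $O_0=I$.

Put $w=O_{L-1}^\top W_L^\top$. Then $S^2=\alpha^2I+ww^\top$, so $\theta=S^{L-1}w=Aw$. Summing the contributions of the layers,

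$$\dot\theta=\Big(S^{2(L-1)}+\rho^2\sum_{l=1}^{L-1}(\alpha^2+\rho^2)^{L-1-l}S^{2(l-1)}\Big)g .$$

On $w^\perp$ the sum telescopes, and the matrix equals $A^2I$. Along $w$ its eigenvalue is $A^2(1+\gamma)$. Hence $\dot\theta=A^2Ng$, which is $\dot w=Ag$.

**Initialization (II).** Write $W_l(0)=\alpha O_l$ for $l\ge2$. Define unit vectors by $u_L=1$ and $u_{l-1}=O_l^\top u_l$. Substitute

$$W_1=u_1w^\top,\qquad W_l=\alpha O_l+(r-\alpha)u_lu_{l-1}^\top\quad(l\ge2).$$

These solve the flow when $\dot w=r^{L-1}g$ and $\dot r=r^{L-2}\langle w,g\rangle$, with $w(0)=0$ and $r(0)=\alpha$. This system conserves $r^2-\|w\|^2=\alpha^2$. Hence $r^{L-1}=A$ and $\theta=Aw$.

In both cases $z$ lies in the range of $H$, so $\rho\le h_0\|\psi_\tau(H)z\|$ is bounded. Thus $A$ is bounded above and below, and $t\mapsto\tau$ is a bijection of $[0,\infty)$. ∎

## B Proofs for the Wall Clock

### B.1 Proof of Theorem 1

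Since $A\ge\rho^{L-1}$ and $\|\theta\|=A\rho$, we have

$$\|\theta\|\ge\rho^L,\qquad A\ge\|\theta\|^{1-1/L}.\tag{4}$$

Consider a run with a generic vector $z\neq0$, at wall time $ct_\alpha$.

**Case $c\|z\|<1$.** We have $\dot\rho=A\langle w/\rho,\,z-AHw\rangle\le A\|z\|$. Hence $\int_0^\rho du/A(u)\le c\|z\|t_\alpha$. It follows that $\rho<1$ and

$$\int_\rho^1u^{1-L}du\ge\int_\rho^1\frac{du}{A(u)}\ge(1-c\|z\|)\,t_\alpha\to\infty .$$

So $\rho\to0$ and $\theta\to0$.

**Case $c\|z\|>1$.** Choose $\eta\in(0,1]$ such that $\beta=\|z\|-\eta\|H\|$ exceeds $1/c$. Note that $\dot m=A$ and $dw/dm=g$. While $\|\theta\|\le\eta$, we have $\|g-z\|\le\eta\|H\|$, and so $\beta m\le\rho\le1$. The wall time spent in this phase is therefore at most

$$\int_0^{1/\beta}\frac{dm}{A(\beta m)}=\frac{t_\alpha}\beta .$$

Afterwards $A\ge\eta$, by Lemma 1(a) and (4). Thus $\tau(ct_\alpha)\ge\eta^2(c-1/\beta)t_\alpha\to\infty$. Lemma 1(e) gives $\theta\to H^{-1}z$.

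Apply the first case to $z^v$, and the second to $z^b$ and $z$. ∎

### B.2 Proof of Lemma 1

**Part (a).** The quantity $\langle w,w'\rangle=\rho\rho'$ is positive for small $\tau>0$. Suppose it first vanishes at $\tau$. Then $h'<0$ on $(0,\tau)$ and $h'_\tau=0$. Differentiating the definition of $q$ gives

$$q_\tau'(\lambda)=e^{-\lambda\tau}\Big(h_0+\int_0^\tau e^{\lambda s}h_s'\,ds\Big).$$

The bracket is positive at $\lambda=0$ and decreases to $-\infty$ in $\lambda$. Let $\lambda_*$ be its zero. Using $\langle w,w'\rangle=0$,

$$\langle Hw,w'\rangle=\sum_jz_j^2\,q_\tau(\lambda_j)\,(\lambda_j-\lambda_*)\,q_\tau'(\lambda_j)\le0 .$$

At this time $w''=-Hw'$, so $\langle w,w'\rangle'=\|w'\|^2-\langle Hw,w'\rangle\ge\|w'\|^2$. This is positive, since a nonconstant solution of a smooth autonomous equation never reaches an equilibrium. A positive derivative is impossible at a first zero.

**Part (b).** View intrinsic time as a function $\bar\tau(m)$. Its slope is $A$, so it is convex by (a). A change of variables gives

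$$\frac{q_\tau(\lambda)}{m}=\int_0^1\exp\big(-\lambda[\bar\tau(m)-\bar\tau(um)]\big)\,du .$$

The bracket has $m$-derivative $\frac{d\bar\tau}{dm}(m)-u\frac{d\bar\tau}{dm}(um)\ge0$. Hence $q/m$ is nonincreasing, and so is $\rho/m$. By convexity the bracket is at least $(1-u)\tau$, which gives $q_\tau/m\le\psi_\tau/\tau$.

Since $h$ decreases, $T=A\int_0^\tau h_s\,ds\ge\tau$. Since $\rho/m$ is nonincreasing,

$$\rho'/\rho\le m'/m=1/T.\tag{5}$$

Therefore $T'=1+\gamma T\rho'/\rho\le1+\gamma$. As $\gamma$ increases, $T\le(1+\gamma)\tau$.

**Part (c).** The lower bound holds because $A_\tau h_s\ge1$ for $s\le\tau$. The upper bound is $Aq_\tau\le(T/\tau)\psi_\tau$, from (b).

**Part (d).** The first claim is (5). Fix $\lambda$ and let $\omega=q'/q=h/q-\lambda$. By (b), $\omega\le1/T\le1/\tau$. Also

$$\omega'=-\frac hq\Big(\omega+\frac{\gamma\rho'}\rho\Big).$$

We claim that $\omega>-2L/\tau$. This holds near $\tau=0$. At a first time of equality we would have $\lambda>2L/\tau$. By (c) and (3), this gives $h/q\ge\lambda/L>2/\tau$. Since $\gamma\rho'/\rho\le L/\tau$, we would get $\omega'>2L/\tau^2=(-2L/\tau)'$. This is impossible at a first contact from above.

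Thus $(\omega-1/\tau)(\omega+2L/\tau)\le0$, that is,

$$\omega^2\le\frac{2L}{\tau^2}-\frac{(2L-1)\,\omega}\tau .$$

Average over $\lambda=\lambda_j$ with weights $w_j^2/\rho^2$. The average of $\omega$ is $\rho'/\rho\ge0$, and the average of $\omega^2$ is $\|w'\|^2/\rho^2$. This proves (d).

**Part (e).** By (a), $\langle\theta,H(b-\theta)\rangle=A^2\langle w,w'\rangle\ge0$. Hence, by (c),

$$\|b-\theta\|_H^2\le\langle b,H(b-\theta)\rangle=\sum_j\lambda_jb_j^2\big(1-\lambda_jAq_\tau(\lambda_j)\big)\le\sum_j\lambda_jb_j^2e^{-\lambda_j\tau}.\qquad∎$$

## C Proofs for the Intrinsic Clock

### C.1 Proof of Theorems 2 and 3

**Theorem 2.** Keep $H$ fixed and use the two paths $z^p=z^b+pz^v$ and $z^p=pz^v$. On both, take $\zeta^0=z^v$ and $\zeta^1=0$. Then $\ell_\tau=\psi_\tau(H)z^v$ for every $p$. By Lemma 1(c), $R_\tau=\|\ell_\tau\|\le\|\theta^v_\tau\|$.

On both paths,

$$\rho_\tau\le h_0\|\psi_\tau(H)z^p\|\le\alpha^{1-L}\big(\|\theta^b_\tau\|+\|\theta^v_\tau\|\big).$$

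Hence $\gamma_\tau\le(L-1)\min\{1,\rho_\tau^2/\alpha^2\}\le L\mu_\tau$. Integrating Lemma 2 over $p$ bounds each of

$$\|\theta_\tau-\theta^b_\tau-\ell_\tau\|_{I+\tau H}\quad\text{and}\quad\|\theta^v_\tau-\ell_\tau\|_{I+\tau H}$$

by $CL^6\mu_\tau\|\theta^v_\tau\|$. The triangle inequality gives the theorem with $\|\theta^v_\tau\|$ on the right. Exchanging $z^b$ and $z^v$ gives it with $\|\theta^b_\tau\|$.

**Theorem 3.** Use the path of mixtures, which moves weight from an example $(x,y)$ to its replacement $(\tilde x,\tilde y)$. Then

$$\zeta_s=\tfrac1n\big[\tilde x(\tilde y-\tilde x^\top\theta_s)-x(y-x^\top\theta_s)\big].$$

Since $\|\theta_s\|$ is nondecreasing, $\|\zeta_s\|\le2(V+B)/n$ for $s\le\tau$. Take $\zeta^0=0$. Lemma 2 gives $\|\partial\theta_\tau\|\le(1+CL^6)\,2\tau(V+B)/n$, and we integrate over $p$.

For any mixture, $H=\bar X^\top\bar X$ and $z=\bar X^\top\bar Y$ for weighted data with $\|\bar Y\|\le V$. By Lemma 1(c) and (3),

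$$\|\theta_\tau\|^2\le L^2V^2\sup_\lambda\lambda\psi_\tau(\lambda)^2\le L^2V^2\tau.\qquad∎$$

### C.2 Proof of Lemma 3

**Part (I): an equation for the lag.** Note that $\gamma/\rho^2=(L-1)/(\alpha^2+\rho^2)$ is continuous at time zero. Put

$$\kappa=\frac{A'}A=\frac\gamma{\rho^2}\langle w,w'\rangle,\qquad \eta=\frac{\partial A}A=\frac\gamma{\rho^2}\langle w,\partial w\rangle .$$

Differentiating (2) in $p$ and in time gives

$$(\partial w)'=h\zeta-H\partial w-\eta hz,\qquad w''=-\kappa hz-Hw'.$$

Since $D_\tau=A\int_0^\tau h\eta\,ds$, we have $D_0=0$ and $D'=\kappa D+\eta$. Set $\xi=\partial w+Dw'$. In $\xi'$, the terms proportional to $hz$ have total coefficient $D'-\eta-\kappa D=0$. Therefore

$$D'=\frac\gamma{\rho^2}\langle w,\xi\rangle,\qquad \xi'=h\zeta-H\xi-D'Hw .\tag{6}$$

It follows that $\xi=v-HZ$, where

$$v'=h\zeta-Hv,\qquad Z'=-HZ+D'w,\qquad v_0=Z_0=0.\tag{7}$$

By (2), $\frac d{ds}\big[e^{-(\tau-s)H}w_s\big]=h_se^{-(\tau-s)H}z$. Integration by parts then gives

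$$Z_\tau=\int_0^\tau D_s'\,e^{-(\tau-s)H}w_s\,ds=\int_0^\tau(D_\tau-D_s)\,h_se^{-(\tau-s)H}z\,ds .\tag{8}$$

Substituting into (6),

$$D_\tau'=\frac\gamma{\rho^2}\langle w,v\rangle-\int_0^\tau k(\tau,s)(D_\tau-D_s)\,ds,\tag{9}$$

where

$$k(\tau,s)=\frac{\gamma_\tau h_s}{\rho_\tau^2}\sum_jz_j^2\,q_\tau(\lambda_j)\,\lambda_je^{-\lambda_j(\tau-s)}\ge0 .$$

**Part (II): the maximum principle.** Let $G_\tau=\int_0^\tau\gamma|\langle w,v\rangle|\rho^{-2}ds$. For $\epsilon>0$, let $G^\epsilon_\tau=G_\tau+\epsilon(1+\tau)$.

Suppose $D$ first meets $G^\epsilon$ at time $\tau$. Then $D_s\le G_s^\epsilon\le G^\epsilon_\tau=D_\tau$ for $s\le\tau$. By (9), $D_\tau'\le G_\tau'<(G^\epsilon)'_\tau$, a contradiction. The same argument applies to $-D$. Letting $\epsilon\to0$,

$$\sup_{s\le\tau}|D_s|\le G_\tau\le\gamma_\tau\int_0^\tau\frac{|\langle w,v\rangle|}{\rho^2}\,ds .\tag{10}$$

**Part (III): summing over all time scales.** Let $F_s=m_s^2/\rho_s^2$ and $u_j(s)=q_s(\lambda_j)/m_s$. Both extend continuously to $s=0$, with $u_j(0)=1$. By Lemma 1 and (3), $F$ is nondecreasing, and

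$$\sum_jz_j^2u_j^2=\frac1F,\qquad \frac1{L(1+\lambda_js)}\le u_j(s)\le\min\Big\{1,\frac2{1+\lambda_js}\Big\}.\tag{11}$$

Write $v_s=q_s(H)\zeta^0+v^1_s$, where $\|v^1_s\|\le m_s\sup_{r\le s}\|\zeta^1_r\|$. The part $v^1$ contributes at most $\tau\sup_{r\le\tau}\|\zeta^1_r\|\sqrt{F_\tau}$ to the integral in (10). The other part contributes at most

$$\sum_j|z_j\zeta^0_j|\,J_j,\qquad\text{where }J_j=\int_0^\tau u_j^2F\,ds .$$

By (11),

$$\lambda_j\int_s^\tau u_j^2\le\frac4{1+\lambda_js}\le4Lu_j(s).$$

Write $F_s=F_0+\int_0^sdF$ and apply Fubini's theorem. This gives $\lambda_jJ_j\le4L\big(F_0+\int_0^\tau u_j\,dF\big)$. Minkowski's inequality and the identity in (11) now give

$$\big\|(z_j\lambda_jJ_j)_j\big\|\le4L\Big(\sqrt{F_0}+\int_0^\tau\frac{dF}{\sqrt F}\Big)\le8L\sqrt{F_\tau}.$$

Since $u_j^2\le u_j$, they also give $\|(z_jJ_j)_j\|\le\int_0^\tau\sqrt F\,ds\le\tau\sqrt{F_\tau}$. By Cauchy–Schwarz and (3),

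$$\sum_j|z_j\zeta_j^0|J_j\le\|(I+\tau H)^{-1}\zeta^0\|\,(1+8L)\,\tau\sqrt{F_\tau}\le9L\,\|\psi_\tau(H)\zeta^0\|\sqrt{F_\tau}.$$

Inserting both contributions into (10) proves the lemma. ∎

### C.3 Proof of Lemma 4

Since $N\succeq I$ and $s\ge\tau/4$,

$$(\|Z\|^2_{N^{-1}})'\le-2\|Z\|_H^2+2\|f\|\|Z\|+\frac{4K}\tau\|Z\|^2,$$

$$(\|Z\|_H^2)'=-2\|HZ\|_N^2+2\langle f,HZ\rangle\le-\|HZ\|_N^2+\|f\|^2 .$$

Let $\chi=s/\tau-c\in[0,1]$ and $\Phi=\chi\|Z\|^2_{N^{-1}}+\tau\chi^2\|Z\|_H^2$. In $\Phi'$, the two terms $\pm2\chi\|Z\|_H^2$ cancel. This leaves

$$\Phi'+\tau\chi^2\|HZ\|_N^2\le\frac{6K}\tau\|Z\|^2+2\tau\|f\|^2 .$$

Integrate over $[c\tau,\tau]$. Then use $\Phi_{c\tau}=0$, and $\chi\ge1/4$ for $s\ge(c+1/4)\tau$. ∎

### C.4 Proof of Lemma 2

If $z=0$, then $w\equiv0$ and $\partial\theta=\ell$. So assume $z\ne0$. Fix $\tau$, and write $R=R_\tau$, $\bar\gamma=\gamma_\tau$ and $E=\partial\theta-\ell$. We keep the notation of Appendix C.2.

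An infinitesimal change $dw$ satisfies $|d\gamma|\le2\gamma\|dw\|/\rho$ and $\|dP\|\le\|dw\|/\rho$. Since $N^{-1}=I-\frac\gamma{1+\gamma}P$, Lemma 1(d) gives

$$\|(N^{-1})'\|\le\frac{3\|w'\|}{2\rho}\le\frac{3\sqrt L}s,\qquad \|\partial N\|\le\frac{3\gamma\|\partial w\|}\rho .\tag{12}$$

Thus Lemma 4 applies with $K=3\sqrt L$.

**Part (I): the first interior estimate.** By (6), $D'w=\gamma P(v-HZ)$. So (7) becomes

$$Z'=-NHZ+\gamma Pv .$$

Let $s\le\tau$. Bounding (8) coordinate by coordinate and applying Lemma 3 at time $s$,

$$\|Z_s\|\le2\rho_s\sup_{r\le s}|D_r|\le18\bar\gamma LR\,m_s .$$

Lemma 1(b) gives $\|v_s\|\le m_sR/s$. Lemma 4 with $c=1/4$ therefore yields

$$\tau\int_{\tau/2}^\tau\|HZ\|_N^2\,ds\le C\bar\gamma^2L^{5/2}m_\tau^2R^2 .\tag{13}$$

**Part (II): a bound on average.** Since $\partial\theta=AN\partial w$ and $\partial w=v-HZ-Dw'$,

$$E=(Av-\ell)+\gamma APv-ADNw'-ANHZ .$$

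We bound the four terms for $s\in[\tau/2,\tau]$.

1. The part of $Av-\ell$ due to $\zeta^0$ is $(Aq_s-\psi_s)(H)\zeta^0$. The part due to $\zeta^1$ has norm at most $\sup\|\zeta^1\|\int_0^s(A_sh_r-1)\,dr=(T_s-s)\sup\|\zeta^1\|$. By Lemma 1(b) and (c), $\|Av-\ell\|\le\bar\gamma R$.
2. Since $T_s\le Ls$, we have $\gamma A\|v\|\le\bar\gamma LR$.
3. By Lemma 1(d), $\|Nw'\|\le\|w'\|+\gamma\rho'\le\rho\,(\sqrt{2L}/s+L/T)$. With Lemma 3 and $T\le Ls$, this gives $A|D|\|Nw'\|\le C\bar\gamma L^{5/2}R$.
4. Since $N\preceq LI$, we have $\|ANHZ\|^2\le LA_\tau^2\|HZ\|_N^2$. We integrate this using (13) and $A_\tau m_\tau\le L\tau$.

Together with $\|\ell_s\|\le R$ and $\bar\gamma\le L$, these give

$$\frac1\tau\int_{\tau/2}^\tau\|E\|^2ds\le C\bar\gamma^2L^{11/2}R^2,\qquad \frac1\tau\int_{\tau/2}^\tau\|\partial\theta\|^2ds\le CL^{15/2}R^2 .\tag{14}$$

**Part (III): the second interior estimate.** By Proposition 1, $\theta'=Ng$ and $g=Aw'$. Differentiate the first identity in $p$, using $\partial g=\zeta-H\partial\theta=\ell'-HE$. This gives

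$$E'=-NHE+f,\qquad f=\gamma P\ell'+(\partial N)g .$$

By (12), Lemma 1(d) and $A\|\partial w\|\le\|\partial\theta\|$,

$$\|(\partial N)g\|\le3\bar\gamma\sqrt{2L}\,\|\partial\theta\|/s .$$

Next write $\ell=\ell^0+\ell^1$ according to the split of $\zeta$. Since $se^{-\lambda s}\le\psi_s(\lambda)$, we have $\|(\ell^0)'\|=\|e^{-sH}\zeta^0\|\le R/s$. Pairing the equation for $\ell^1$ with $(\ell^1)'$ gives

$$\int_0^\tau\|(\ell^1)'\|^2ds+\tfrac12\|\ell^1_\tau\|_H^2=\int_0^\tau\langle\zeta^1,(\ell^1)'\rangle\,ds.$$

Hence $\int_0^\tau\|(\ell^1)'\|^2\le\int_0^\tau\|\zeta^1\|^2\le R^2/\tau$. Combining these bounds with (14),

$$\tau\int_{\tau/2}^\tau\|f\|^2ds\le C\bar\gamma^2L^{17/2}R^2 .$$

Lemma 4 with $c=1/2$, together with (14), now gives

$$\|E_\tau\|_{N^{-1}}^2+\tau\|E_\tau\|_H^2\le C\bar\gamma^2L^{17/2}R^2.$$

Finally $\|E\|^2\le L\|E\|^2_{N^{-1}}$, so $\|E_\tau\|_{I+\tau H}\le C\bar\gamma L^5R$. ∎

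## D Proof of Theorem 4

Work on the event of Proposition 2. On it, $\|u\|_\Sigma\le2\tau^{-1/2}\|u\|_{I+\tau H}$ for all $u$. Note also that $\mathbb E_\varepsilon z^v=0$ and $\mathbb E_\varepsilon z^vz^{v\top}\preceq\sigma^2H/n$.

**Part (a).** Theorem 2 gives

$$\big\|(\theta-\theta^*)-(\theta^b-\theta^*+\theta^v)\big\|_\Sigma\le2a_L\|\theta^v\|/\sqrt\tau.\tag{15}$$

The claim follows from the triangle inequality.

**Part (b).** By (2), $\theta^v$ is an odd function of $\varepsilon$. So $\mathbb E_\varepsilon\theta^v=0$, and

$$\mathbb E_\varepsilon\|\theta^b-\theta^*+\theta^v\|_\Sigma^2=\mathrm{BER}+\mathbb E_\varepsilon\mathrm{VER}.$$

By Lemma 1(c) and (3),

$$\frac{\mathbb E_\varepsilon\|\theta^v\|^2}\tau\le\frac{L^2\sigma^2}n\sum_j\frac{\lambda_j\psi_\tau(\lambda_j)^2}\tau\le\frac{L^2\sigma^2}n\sum_{j:\lambda_j>0}\min\Big\{\lambda_j\tau,\frac1{\lambda_j\tau}\Big\}.$$

Now apply the triangle inequality in $L^2$ to (15).

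**Part (c).** Since $z$ lies in the range of $H$, only indices with $\lambda_j>0$ matter. Let $\phi_j=\lambda_jAq_\tau(\lambda_j)$ and $Q=\tau z^\top e^{-\tau H}z$.

Lemma 1(a) says that $\sum_j(z_j^2/\lambda_j)\phi_j(1-\phi_j)=\langle\theta,g\rangle\ge0$. Lemma 1(c) gives $\phi_j\le L\lambda_j\tau$ and $1-\phi_j\le e^{-\lambda_j\tau}$. Therefore

$$\sum_j\frac{z_j^2}{\lambda_j}(\phi_j-1)_+^2\le\sum_j\frac{z_j^2}{\lambda_j}\phi_j(\phi_j-1)_+\le\sum_j\frac{z_j^2}{\lambda_j}\phi_j(1-\phi_j)_+\le LQ .$$

Consider the contribution of coordinate $j$ to $\|\theta-\psi_\tau(H)z\|^2_{H+I/\tau}$.

- If $\lambda_j\tau\le1$, it is at most $2L^2\tau z_j^2\le2eL^2\tau z_j^2e^{-\lambda_j\tau}$.
- If $\lambda_j\tau>1$, it is at most $4(z_j^2/\lambda_j)\big[(\phi_j-1)_+^2+e^{-2\lambda_j\tau}\big]$, and $1/\lambda_j<\tau$.

Summing gives $\|\theta-\psi_\tau(H)z\|^2_{H+I/\tau}\le CL^2Q$. Moreover,

$$\mathbb E_\varepsilon Q\le\tau\|He^{-\tau H/2}\theta^*\|^2+\sigma^2d_\tau/n.$$

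This proves the first inequality. For the second, $x^2e^{-x}\le1$ gives $\tau\|He^{-\tau H/2}\theta^*\|^2\le\|\theta^*\|^2/\tau$. Also, by (3),

$$\mathbb E_\varepsilon\mathrm{ER}^{\rm lin}\le4\,\mathbb E_\varepsilon\big\|\psi_\tau(H)z^v-e^{-\tau H}\theta^*\big\|^2_{H+I/\tau}\le\frac{8\sigma^2d_\tau}n+\frac{4\|\theta^*\|^2}\tau .\qquad∎$$

## E Proof of Proposition 3

When $H\succ0$, every pair $(z^b,z^v)$ arises from some dataset.

**Part (a).** Take $\tau=1$, $H=\lambda I$, $z^b=Me_1$ and $z^v=\epsilon e_2$. The solution of (2) is continuous in $\lambda$, so we may compute at $\lambda=0$.

There $w$ is parallel to $z$, and $\int_0^\rho A(u)\,du=\|z\|$. Hence $\theta=T(\|z\|)\,z$, where

$$T(\|z\|)=\frac{\rho A(\rho)}{\int_0^\rho A(u)\,du}.$$

This tends to $1$ as $\|z\|\to0$, and to $L$ as $\|z\|\to\infty$. The second coordinate of $\theta-\theta^b-\theta^v$ is $\epsilon\,[T(\sqrt{M^2+\epsilon^2})-T(\epsilon)]$, while $\|\theta^v\|=\epsilon T(\epsilon)$. Their ratio tends to $L-1$ as $M\to\infty$ and $\epsilon\to0$.

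**Part (b).** Take $\alpha=1$, $H=\mathrm{diag}(\Lambda,e^{-\Lambda})$, $\theta^*=e_1$ and $z^v=e_2$. Put $c_0=3^{-(L-1)/2}$ and $\tau_1=2(4L/c_0)^2$, and let $\Lambda\ge\log\tau_1$. Write $\bar w$ and $\bar\theta$ for the first coordinates in standard training, so that $\bar w=h\bar\theta$. By Lemma 1(c), $1/2\le\bar\theta_\tau\le L$ for $\tau\ge1$.

At time $1$, we have $\rho\le\|\psi_1(H)z\|\le\sqrt2$. So $h\ge c_0$ and $\bar w\ge c_0/2$.

At time $\tau_1$, we have $\|\theta\|\ge\psi_{\tau_1}(e^{-\Lambda})\ge\tau_1/2$. So $A\ge\sqrt{\tau_1/2}$ by (4), and $\bar w\le c_0/4$.

By (2), $\bar w'=-h\Lambda(\bar\theta-1)$, and $h\le1$. The mean value theorem therefore gives a time $\tau\in[1,\tau_1]$ with $\Lambda(\bar\theta_\tau-1)\ge c_0/(4\tau_1)$. At this time,

$$\mathrm{ER}\ge\Lambda(\bar\theta_\tau-1)^2\ge\frac{c_0^2}{16\tau_1^2\Lambda}.$$

On the other hand, Lemma 1(e) gives $\mathrm{BER}\le\Lambda e^{-\Lambda}$, and Lemma 1(c) gives $\mathrm{VER}\le L^2\tau_1^2e^{-\Lambda}$. ∎
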